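# Zero-Sum Extensive-Form Games Are Inherently Sequential: A Gap with Normal-Form Games That No Algorithm Can Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-sum normal-form game (NFG) with $d$ actions per player can be solved to constant accuracy in $O(\log d)$ rounds of self-play. For general extensive-form games (EFGs) with $d$ sequences per player, the known guarantees are polynomial in $d$, including that of kernelized multiplicative weights. We prove that polynomially many rounds are necessary, even when a round may read almost the whole game. For every $\eta>0$ we construct two-player zero-sum EFGs with at most $d^2$ nodes, binary actions and logarithmic depth, on which any algorithm taking $d^{2-\eta}$ exact linear measurements of the payoffs per round needs $d^{\Omega(\eta^4)}$ rounds to bring the duality gap below $0.99$. The same bound holds for the number of passes of a streaming algorithm with $d^{2-\eta}$ bits of memory. The bounds are unconditional and allow randomization and unlimited computation. The exponent $2$ is optimal, since one round of $d^2$ measurements determines the game.

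## 1. Introduction

Large games are solved by iterative methods. In each round the solver fixes a strategy profile, collects information about the payoffs, and updates the profile. In zero-sum NFGs very few rounds are needed: with $d$ actions per player, optimistic multiplicative weights (OMWU) reaches duality gap $O(\log d/T)$ after $T$ rounds (Rakhlin & Sridharan, 2013; Syrgkanis et al., 2015).

Farina, Lee, Luo & Kroer (2022) asked whether EFGs can inherit the best properties of learning in NFGs. Their Kernelized OMWU (KOMWU) runs OMWU on the normal form of an EFG at linear cost per round, which transfers its dependence on the horizon $T$. The dependence on size fares differently. The normal form is exponentially large, so its logarithm is polynomial in the number $d$ of sequences. This leaves a basic question: can some other method solve EFGs in polylogarithmically many rounds?

We show that the answer is no. Our main result, Theorem 5.2, gives games with payoffs in $[0,1]$ on which every algorithm has duality gap at least $0.99$ for polynomially many rounds. Since the gap never exceeds $1$, essentially no progress is possible during that time.

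The obstacle is not specific to gradients. A gradient consists of $O(d)$ numbers, and the whole game is described by $d^2$ numbers. Our bound holds for algorithms that obtain $d^{2-\eta}$ arbitrary linear measurements in each round, and for multi-pass algorithms that keep $d^{2-\eta}$ arbitrary bits. It therefore also limits batched self-play and methods that evaluate many profiles in parallel.

| Games | Access per round | Rounds | Reference |
|---|---|---|---|
| NFGs | one gradient | $O(\log d)$ | Rakhlin & Sridharan (2013) |
| Bayesian games | one gradient | $\operatorname{polylog}(d)$ | Peng & Rubinstein (2024) |
| EFGs | one gradient | $\tilde O(d)$ | Farina et al. (2022) |
| EFGs | $d^2$ measurements | $1$ | read the payoff matrix |
| **EFGs** | **$d^{2-\eta}$ measurements** | $d^{\Omega(\eta^4)}$ | **this paper** |
| **EFGs** | **one pass, $d^{2-\eta}$ bits of memory** | $d^{\Omega(\eta^4)}$ | **this paper** |

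*Table 1. Rounds needed for a constant duality gap in two-player zero-sum games with $d$ actions or sequences per player. The last two rows are lower bounds.*

The proof encodes a long computation as a debate, in which two players locate a disagreement by bisection. Doing this for an ordinary chain of $T$ pointers fails. The players would name $\log T$ pointers, so the number of sequences would far exceed the size of the pointer tables. We instead use tables whose addresses consist of one constant-size symbol per level of the bisection. Each player privately supplies half of every symbol, so the tables can be almost quadratically larger than the strategies.

This creates two difficulties. First, successive addresses share most of their symbols, and a solver can work ahead by trying all values of those it does not know. Section 3 shows that exponentially many rounds, in the number of levels, remain necessary even if the solver can guess all but a small fraction of the symbols. Second, the referee can afford only a constant number of bits per level to check the players. Section 4 gives a debate that is sound under this constraint.

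**Related work.** Fan, Kroer & Farina (2024) and Fan et al. (2025) show that multiplicative weights over the vertices is nearly optimal against adversarial losses. Those losses need not come from self-play in a fixed game. Lower bounds for gradient queries to matrix games (Hadiji et al., 2023; Kornowski & Shamir, 2024; Wu & Fang, 2026) concern the dependence on accuracy, and cannot exceed $O(\log d)$ at constant accuracy.

The closest results for EFGs are those of Anagnostides et al. (2024) and Peng & Rubinstein (2024). The latter show that polynomial-time dynamics need $2^{\log^{1-o(1)}N}$ iterations to reach an approximate coarse correlated equilibrium of a three-player EFG of size $N$, assuming PPAD has no quasi-polynomial algorithms. Their argument rests on the hardness of Nash equilibria, so it does not apply to two-player zero-sum games.

Several of our tools have earlier sources. Refereed games with private messages that bisect a computation are due to Feige & Kilian (1997). Scaled down, their games have quasi-polynomial size. The way our dispute moves between nodes follows the pebble game of Dymond & Tompa (1985), and checking by short hashes with rollback comes from interactive coding (Schulman, 1992). Our communication argument belongs to the literature on pointer chasing (Nisan & Wigderson, 1993; Chakrabarti et al., 2008; Mao et al., 2025), which Assadi et al. (2019) extended to obtain polynomial pass bounds for exact graph problems.

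## 2. Preliminaries

Logarithms and information quantities are in base $2$, and $[n]=\{1,\dots,n\}$.

### 2.1. Extensive-Form Games

A *game form* is a finite two-player game tree with perfect recall, together with its information sets and chance probabilities. Let $Z$ be its set of leaves. A vector $u\in[0,1]^Z$ turns it into a zero-sum EFG, in which Player 1 receives $u[z]$ and Player 2 receives $1-u[z]$.

A *sequence* of a player is either empty or a pair of an information set and an action. Sequence-form strategies $x\in Q_1$ and $y\in Q_2$ have one entry in $[0,1]$ per sequence, and Player 1's expected payoff is
$$U(x,y)=\sum_{z\in Z}\pi(z)\,x[\sigma_1(z)]\,y[\sigma_2(z)]\,u[z].\tag{1}$$
Here $\pi(z)$ is the product of the chance probabilities leading to $z$, and $\sigma_i(z)$ is the last sequence of player $i$ on that path. The *duality gap* is
$$\operatorname{gap}(x,y)=\max_{x'\in Q_1}U(x',y)-\min_{y'\in Q_2}U(x,y')\in[0,1].$$
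The value of the game lies between the two terms. If the players play for $T$ rounds with average strategies $\bar x,\bar y$, their external regrets satisfy
$$\mathrm{Reg}_1^T+\mathrm{Reg}_2^T=T\cdot\operatorname{gap}(\bar x,\bar y).\tag{2}$$

### 2.2. Solving Games in Rounds

In both models below, the algorithm knows the game form, controls both players, has unlimited computation, and has free access to a random string. Only $u$ is unknown.

**Definition 2.1.** A *$(T,S)$-measurement algorithm* runs for at most $T$ rounds. In each round it chooses at most $S$ vectors $v\in\mathbb R^Z$, as a measurable function of its randomness and the earlier answers, and receives the exact values $\langle v,u\rangle$. It then outputs a profile $(x,y)$.

By (1), each entry of either player's utility gradient is a linear measurement of $u$. With $d$ sequences per player, $S=2d$ therefore covers all learning dynamics with gradient feedback. These include KOMWU and counterfactual regret minimization (Zinkevich et al., 2007). Best responses can also be computed from gradients.

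**Definition 2.2.** Fix an order of $Z$, known to the algorithm. A *$(T,S)$-streaming algorithm* reads the entries of $u$ in that order at most $T$ times, and retains at most $S$ bits between entries. It outputs a profile determined by its final state and its random string.

## 3. Recursive Addressing

In this section we define the computation that our games encode, and prove that it needs many passes of communication. We fix an integer $k\ge16$ and let an integer $\ell$ tend to infinity. Asymptotic notation in the proofs may hide dependence on $k$. Set
$$b=26k\ell,\qquad n=kb,\qquad m=n-b,\qquad s=10k^2.$$
A *label* is an element of $\Lambda=\{0,1\}^s\times\{0,1\}^s$. Let $K=|\Lambda|=2^{2s}$.

### 3.1. The Function

A *word* is an element $w\in\{0,1\}^n$. When $w[j]=1$, define
$$w^{(j)}=w[1]\cdots w[j-1]\;0\;1\cdots1 .$$
This word precedes $w$ lexicographically, and distinct positions $j$ give distinct words. We call $w$ a *source* if it has more than $b$ zeros. Let $J(w)=\emptyset$ for a source, and $J(w)=\{j:w[j]=1\}$ otherwise. Thus $|J(w)|\ge m$ for every non-source.

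An instance $F$ consists of a table $F_w:\Lambda^{J(w)}\to\Lambda$ for every word. The table of a source has a single entry. In lexicographic order, define the *address* and the *label* of $w$ by
$$\alpha_w=(a_{w^{(j)}})_{j\in J(w)},\qquad a_w=F_w(\alpha_w).$$
The *answer* $\beta(F)$ is the first bit of $a_{1^n}$.

### 3.2. Depth in the Presence of Guessing

A solver that is missing fewer than $m$ symbols of an address might read all the entries that could be relevant. The following notion of depth allows for this. The *rank* of a source is $r(w)=0$. For a non-source,
$$r(w)=1+\text{the $m$-th largest of }\big(r(w^{(j)})\big)_{j\in J(w)}.\tag{3}$$

**Theorem 3.1.** $r(1^n)\ge2^\ell$.

*Proof.* We construct words $w_0=1^n,w_1,\dots,w_{2^\ell}$ of strictly decreasing rank. At step $t$ we will *block* at most $b$ positions of $w_{t-1}$, including all its zeros. Then $w_{t-1}$ is not a source and has at least $m$ unblocked positions. Among them choose $j$ minimizing $r(w_{t-1}^{(j)})$, and set $w_t=w_{t-1}^{(j)}$. By (3), $r(w_t)\le r(w_{t-1})-1$.

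*The blocking rule.* Every zero carries a *birth time* and a *level*. We add a permanent zero at position $0$, with birth time $0$ and level $0$. A zero of level $e$ born at time $\tau$ is *active* at step $t$ if $t-\tau\le2^e$. We block all zeros, and the $4k$ positions immediately after each active zero.

The zero created at step $t$ has birth time $t$. Its *parent* is the nearest zero to its left. Suppose the parent has level $e$.

- If the two zeros are more than $4k$ positions apart, the new zero is *far* and gets level $\max\{e-1,0\}$.
- Otherwise it is *near* and gets level $e+1$. In this case the parent was inactive, so their birth times differ by more than $2^e$.

A step preserves the zeros to the left of the new one and erases those to its right. Hence in every word the birth times increase from left to right, and the parent of each zero is the preceding zero. It remains to count the blocked positions at a step $t\le2^\ell$.

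*Zeros.* A near zero whose parent has level $e$ is born after time $2^e$, so all levels are at most $\ell$. From left to right, the level rises by one at a near zero and falls by at most one at a far zero. Therefore $\#\text{near}\le\#\text{far}+\ell$. Also $\#\text{far}\le n/(4k)=b/4$. So there are at most $b/2+\ell$ zeros in $[n]$.

*Active zeros.* An active zero of level $e$ was born in $[t-2^e,t-1]$. For $e=0$ there is at most one.

For $e\ge1$, consider two zeros of level $e$. If the zero following the first is near, it was born more than $2^e$ steps later. If it is far, the level drops to $e-1$, and returning to $e$ requires a near zero whose parent has level $e-1$. In either case the two birth times differ by more than $2^{e-1}$. So at most two zeros of level $e$ are active.

The number of blocked positions is therefore at most
$$b/2+\ell+4k(2\ell+1)\le b/2+13k\ell=b.\qquad\square$$

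### 3.3. A Communication Lower Bound

Let all table entries be independent and uniform. There is one *party* for each word $w$, holding $F_w$ and independent private randomness $\xi_w$. The parties share public randomness and write on a blackboard. In each *pass*, every party posts one finite message, in a fixed order of nonincreasing rank. Let $\Pi$ be the transcript, including the public randomness.

**Theorem 3.2.** For a protocol with $T\le2^\ell$ passes, any guess $\hat\beta$ determined by $\Pi$ satisfies
$$\Pr[\hat\beta=\beta(F)]\le\frac12+\frac1{2n}+3Tn^2K^{2-m}\,I(F;\Pi).$$

*Proof.* We use the rectangle property of protocols. Conditioned on any prefix $\Pi'$ of the transcript, the pairs $(F_w,\xi_w)$ are independent, and the conditional law of $F_w$ changes only when party $w$ speaks.

Call $\alpha\in\Lambda^{J(w)}$ *heavy for $w$ at $\Pi'$* if
$$\max_{a\in\Lambda}\Pr[F_w(\alpha)=a\mid\Pi']>\frac{1+1/n}{K},$$
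and *light* otherwise. Let $X_{w,t}$ be the set of heavy addresses after the $t$-th message of $w$. Note that $X_{w,0}=\emptyset$.

*There are few heavy addresses.* By Pinsker's inequality, the conditional law of a heavy entry has KL divergence at least $(nK)^{-2}$ from uniform. The divergence of a table from the uniform product law is at least the sum of the divergences of its entries. Taking expectations gives
$$\mathbb E|X_{w,t}|\le n^2K^2\,I(F_w;\Pi).\tag{4}$$

*True addresses stay light.* Let $\mathcal H$ be the event that $\alpha_w\in X_{w,t}$ for some $w$ and some $1\le t\le\min\{T,r(w)\}$. For each non-source $w$, use (3) to fix a set $P(w)$ of $m$ words of the form $w^{(j)}$ with rank at least $r(w)-1$. Let $\mathcal L_{w,t}$ be the event that, just before the $t$-th message of $w$, the address $\alpha_v$ is light for $v$ for every $v\in P(w)$.

Suppose $\mathcal H$ occurs, and let $(w,t)$ be its first witness in speaking order. At that moment each $v\in P(w)$ has spoken at most $r(v)$ times. Indeed, if $v$ has already spoken in pass $t$, then $r(v)\ge r(w)\ge t$. Otherwise it has spoken $t-1\le r(w)-1\le r(v)$ times. As there is no earlier witness, $\mathcal L_{w,t}$ holds. Hence
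$$\Pr[\mathcal H]\le\sum_{w}\ \sum_{t=1}^{\min\{T,r(w)\}}\Pr[\mathcal L_{w,t}\text{ and }\alpha_w\in X_{w,t}].\tag{5}$$

To bound one term, condition on $F_w$, on $\xi_w$, and on the prefix $\Pi'$ preceding the $t$-th message of $w$. This fixes the message, and hence $X_{w,t}$. The other tables remain independent, with their laws given $\Pi'$.

Reveal the tables of the words preceding $w$ in lexicographic order. When $v$ is reached, $\alpha_v$ is already determined and $F_v$ is independent of the revealed tables. So, for any fixed label $a$, the conditional probability that $\alpha_v$ is light and $a_v=a$ is at most $(1+1/n)/K$. Multiplying over $v\in P(w)$, every fixed address $\alpha$ satisfies
$$\Pr[\mathcal L_{w,t}\text{ and }\alpha_w=\alpha\mid\Pi',F_w,\xi_w]\le(1+1/n)^mK^{-m}\le3K^{-m}.$$
Sum over $\alpha\in X_{w,t}$ and apply (4) and (5). The tables are independent, so $\sum_wI(F_w;\Pi)\le I(F;\Pi)$. We obtain
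$$\Pr[\mathcal H]\le3Tn^2K^{2-m}I(F;\Pi).$$

*The guess.* By Theorem 3.1, $T\le r(1^n)$. Outside $\mathcal H$, the address $\alpha_{1^n}$ is therefore light at the end of the protocol. Condition on $\Pi$ and all tables other than $F_{1^n}$. This fixes $\hat\beta$ and $\alpha_{1^n}$, and leaves $F_{1^n}$ with its law given $\Pi$. If the address is light, the $K/2$ labels with first bit $\hat\beta$ have total probability at most $\frac12+\frac1{2n}$. Adding $\Pr[\mathcal H]$ proves the theorem. $\square$

## 4. Recursive Addressing as an Extensive-Form Game

We now construct a game whose value is close to $\beta(F)$ and whose number of sequences is close to the square root of the size of $F$. The players' strategies may depend on $F$, as usual in the definition of the value. It is the solver that does not know $F$.

### 4.1. Fingerprints

The players will check each other through fingerprints of constant length, generated from short seeds. We obtain the seeds by the sampling argument of Newman (1991). Let $\mathcal S=(\{0,1\}^s\cup\{\bot\})^n$.

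**Lemma 4.1.** For large $\ell$ there are functions $\phi_\omega:[2n]\times\mathcal S\to\{0,1\}^{4k}$, indexed by $\omega\in\{0,1\}^{4n}$, with the following property. For any distinct $\tau_1,\dots,\tau_b\in[2n]$ and any pairs $\gamma_i\ne\gamma_i'$ in $\mathcal S$,
$$\Pr_\omega\big[\phi_\omega(\tau_i,\gamma_i)=\phi_\omega(\tau_i,\gamma'_i)\text{ for all }i\in[b]\big]\le2^{-3n}.$$

*Proof.* Choose the functions independently and uniformly. For a fixed tuple $(\tau_i,\gamma_i,\gamma_i')_{i\in[b]}$, each seed produces all $b$ collisions with probability $2^{-4kb}=2^{-4n}$. The probability that at least $2^n$ seeds do so is at most
$$\binom{2^{4n}}{2^n}\big(2^{-4n}\big)^{2^n}\le\frac1{(2^n)!}.$$
There are only $2^{O(n^2)}$ tuples, so a union bound completes the proof. $\square$

### 4.2. The Rules

The referee maintains a word $w$ and a set $B\subseteq\Lambda$. Player 1 claims that $a_w\in B$, and Player 2 claims that $a_w\notin B$.

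To settle the claim, the players assemble the address $\alpha_w$ on a stack of height $h$. Each cell is empty or stores a label $(p,q)$, where Player 1 supplied $p$ and Player 2 supplied $q$. A player's *string* is the element of $\mathcal S$ that lists that player's halves of cells $1,\dots,n$, with $\bot$ for empty cells. Cells above $n$ are always empty. They only provide additional checks before the game ends.

**Algorithm 1: Rules of the game $G(F)$**

```
chance deals each player i a private uniform seed ω_i ∈ {0,1}^{4n}
w ← 1^n;  B ← {labels with first bit 1};  h ← 0
all cells are empty; each player has b tokens

for turn τ = 1, 2, ... do
    each player i privately observes φ_{ω_i}(τ, opponent's string)
    Player 1 may call an inspection; if not, Player 2 may call one

    if nobody calls then                                     [push]
        h ← h + 1
        if h ≤ n then
            the players privately choose p and q; cell h ← (p,q)
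        if h = n + b + 1 then
            stop; Player 1 wins iff F_w(stored labels) ∈ B

    else, with player i the caller                           [inspection]
        loop
            if h = 0 then stop; player i loses
            if cell h stores a label (p,q) then
                the half supplied by i's opponent is made public
                if player i objects to it then exit loop
            if player i has no token then stop; player i loses
            player i pays a token; empty cell h; h ← h − 1   [pop]

        if i = 1 then B ← {(p',q') : q' ≠ q}                 [objection]
                 else B ← {(p',q') : p' = p}
        w ← w^(h);  empty cell h
        if w is a source then
            stop; Player 1 wins iff the only entry of F_w is in B
```

The winner receives $1$ and the loser $0$. All decisions on whether to call or object are public. Information sets are given by the players' views, meaning all their observations and actions so far, so the game has perfect recall. Seeds and half-labels are chosen one bit at a time, so the tree is binary.

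At the start of every turn, all zeros of $w$ lie at positions at most $h$, and the nonempty cells are exactly the $j\le\min\{h,n\}$ with $w[j]=1$. Pushes and completed inspections preserve this invariant. In particular, the final lookup is well defined.

The game form, which we denote by $G$, does not depend on $F$. The payoff of each leaf is either constant or determined by one entry of one table.

### 4.3. Size and Value

Define
$$d_0=2^{s(n+10b)}=2^{260k^3(k+10)\ell},\qquad S_0=K^{m-b}=d_0^{\,2-24/(k+10)}.\tag{6}$$
Since $k\ge16$, we have $S_0\ge2d_0$.

**Theorem 4.2.** For large $\ell$, every play of $G$ has at most $2n$ turns. The game form has at most $d_0$ sequences per player, at most $d_0^2$ nodes, and depth at most $16\log d_0$.

*Proof.* The tokens allow at most $2b$ pops. So there are at most $n+3b+1$ pushes, of which at most $n+2b$ store a label.

The cell of an objection is either popped later or remains a zero of $w$ until the end. Since $w$ never has more than $b+1$ zeros, there are at most $3b+1$ objections. Every inspection except possibly the last ends in an objection. The number of turns is thus at most $n+6b+3\le2n$.

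Each publication of a half-label is followed by an objection, a pop, or the end of the game. Hence there are at most $5b+2\le7b$ publications.

A player's complete view therefore consists of:

- $4n$ seed bits;
- at most $2n$ fingerprints of $4k$ bits;
- at most $4n+7b\le5n$ public binary decisions;
- at most $(n+2b)+7b$ half-labels of $s$ bits.

The rules determine how these lists interleave and when they end. Padding each list to its maximum length shows that there are at most
$$V=2^{(8k+9)n+s(n+9b)}$$
complete views. Since $sb=10kn\ge(8k+10)n$, we have $V\le2^{-n}d_0$.

Each sequence is a prefix of a complete view, and each leaf is determined by two complete views. So there are $O(nV)\le d_0$ sequences per player and $O(nV^2)\le d_0^2$ nodes. The depth is at most $8n+5n+2s(n+2b)\le16\log d_0$. $\square$

**Theorem 4.3.** For large $\ell$ and every $F$, the value of $G(F)$ is within $2^{-n}$ of $\beta(F)$.

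*Proof.* Call the player whose initial claim is true the *honest* player. We give this player a strategy that wins with probability at least $1-2^{-n}$.

The *correct content* of a nonempty cell $j$ is $a_{w^{(j)}}$. It depends on $w$ only through $w[1],\dots,w[j-1]$, so it does not change while the cell stays nonempty. The honest player behaves as follows.

1. At a push, supply the correct half.
2. Call an inspection if and only if the observed fingerprint differs from that of the opponent's correct string.
3. During an inspection, object to the first incorrect half that is shown.

Call a cell *wrong* if the opponent's half is incorrect. Call a turn a *miss* if some cell is wrong at its start but the honest player's fingerprint matches.

*With at most $b$ misses, the honest player wins.* The honest player objects only to incorrect halves, and the opponent can object only to correct ones. So the honest player's claim about $a_w$ is true after every objection.

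We also have the following fact:

> $(\ast)$ If cell $j$ is wrong and $j<j'\le h$, then the turn in which cell $j'$ was last pushed was a miss.

Indeed, the height has stayed at least $j'$ since that push. So cell $j$ and its correct content have not changed, and cell $j$ was already wrong at the start of that turn. A push happens only if both players decline to call, so the fingerprint matched.

When the honest player calls, a wrong cell exists. That inspection cannot reach $h=0$, and every cell the honest player tries to pop lies above a wrong cell. By $(\ast)$, each attempted pop corresponds to a different miss. So $b$ tokens suffice.

If the game ends at height $n+b+1$, no cell is wrong. Otherwise $(\ast)$, applied to cells $n+1,\dots,n+b+1$, would give $b+1$ misses. The referee therefore evaluates $F_w(\alpha_w)=a_w$, and the true claim wins. The same holds if the game ends at a source. The only remaining ending is a loss by the opponent during an inspection.

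*More than $b$ misses are unlikely.* Fix a pure strategy and a seed for the opponent. The honest player's seed $\omega$ influences the actions only through the bits recording whether the fingerprint matched in each turn. These bits, padded to a string $\chi\in\{0,1\}^{2n}$, determine all actions. They also determine the opponent's actual and correct strings in each turn.

Fix a string $\chi$ whose play has more than $b$ misses. For $\chi$ to occur, $\phi_\omega$ must produce collisions on $b$ fixed pairs of different strings, in $b$ fixed distinct turns. By Lemma 4.1 this has probability at most $2^{-3n}$. A union bound over $\chi$ gives $2^{-n}$. $\square$

## 5. Round Lower Bounds in Extensive-Form Games

We prove the bound for several independent copies of the game, as Section 6 will need this. Let $G_R$ be the game form in which chance publicly chooses a uniform $\rho\in[R]$, after which the players play the $\rho$-th copy of $G$. We identify $G_1$ with $G$.

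**Theorem 5.1.** Let $1\le R\le2^{n^2}$. There is a distribution of payoffs in $[0,1]^Z$ for $G_R$ under which every $(2^\ell-1,RS_0)$-measurement algorithm has expected gap $1-o(1)$. The same holds for $(2^\ell-1,RS_0)$-streaming algorithms, with payoffs in $\{0,1\}^Z$ and a suitable order of $Z$.

For $R=1$, the value is always within $o(1)$ of $0$ or $1$, and no such algorithm can tell which with probability above $\frac12+o(1)$.

*Proof.* Draw independent uniform instances $F^1,\dots,F^R$. Let $\beta_\rho=\beta(F^\rho)$, and let $u^0\in\{0,1\}^Z$ give copy $\rho$ the payoffs of $G(F^\rho)$.

Party $w$ holds $F^1_w,\dots,F^R_w$, and *owns* the leaves whose payoffs are read from these tables. Leaves with constant payoffs are assigned to party $1^n$. We order $Z$ by owner, following the speaking order.

**Step 1: Protocols cannot guess the answers.** Consider a protocol with at most $2^\ell$ passes, in which each party posts $O(n^2RS_0)$ bits per pass. By independence of the instances,
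$$\sum_{\rho}I(F^\rho;\Pi)\le I(F^1,\dots,F^R;\Pi)=O(2^{\ell+n}n^2RS_0).$$
Apply Theorem 3.2 to each copy, treating the tables of the other copies as private randomness. The probability of guessing $\beta_\rho$, averaged over $\rho$, is at most
$$\frac12+\frac1{2n}+O\big(2^{2\ell+n}n^4K^{2-m}S_0\big)=\frac12+o(1),\tag{7}$$
because $K^{-m}S_0=K^{-b}=2^{-20kn}$ and $\ell\le n$.

**Step 2: A small gap reveals the answers.** Suppose $u\in[0,1]^Z$ and $\|u-u^0\|_\infty\le2/n$. Let $U_\rho$ be the payoff function of copy $\rho$. For a profile $(x,y)$, set
$$U_\rho^-=\min_{y'}U_\rho(x,y'),\qquad U_\rho^+=\max_{x'}U_\rho(x',y),\qquad \mu_\rho=\frac{U_\rho^-+U_\rho^+}{2}.$$
These numbers can be computed from the two gradients at $(x,y)$, which have at most $2Rd_0\le RS_0$ entries in total. Since the copy is public, $\operatorname{gap}(x,y)$ is the average of $U_\rho^+-U_\rho^-$.

The value of copy $\rho$ lies in $[U_\rho^-,U_\rho^+]$, and by Theorem 4.3 it is within $2/n+2^{-n}$ of $\beta_\rho$. Guess $\beta_\rho=1$ with probability $\mu_\rho$. The average error probability is
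$$\frac1R\sum_\rho|\mu_\rho-\beta_\rho|\le\frac12\operatorname{gap}(x,y)+o(1).\tag{8}$$
Whenever we use this rule, we clip the computed $\mu_\rho$ to $[0,1]$.

**Step 3: Streaming algorithms.** Take $u=u^0$. To simulate a pass, each party runs the algorithm on its own leaves and posts the memory state. After at most $2^\ell-1$ passes, the output $(x,y)$ is public.

In one more pass, each party posts its additive contribution to the gradients of every $U_\rho$, rounded to precision $1/(n2^nd_0)$. This takes $O(nRd_0)$ bits per party and determines every $\mu_\rho$ to within $1/n$. Comparing (7) with (8) gives $\mathbb E[\operatorname{gap}]\ge1-o(1)$.

**Step 4: Measurement algorithms.** A single exact measurement could encode all of $u^0$. We prevent this with Gaussian noise, as in lower bounds for adaptive sensing (e.g., Price & Woodruff, 2013). Let
$$\bar u=\tfrac1n\mathbf 1+\big(1-\tfrac2n\big)u^0,\qquad u=\bar u+\nu g,\qquad\nu=\frac1{n^2|Z|},$$
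where $g$ is an independent standard Gaussian vector. By Chebyshev's inequality and a union bound, the event $\mathcal E=\{\|\nu g\|_\infty\le1/n\}$ has probability at least $1-n^{-2}$. On $\mathcal E$ the hypotheses of Step 2 hold. The hard distribution is the law of $u$ given $\mathcal E$.

We analyze the algorithm on the unconditioned $u$, letting it stop with a fixed output if the answers fit no payoff vector in $[0,1]^Z$. Fix its random string, and add a final round that measures the gradients at its output. There are then at most $2^\ell$ rounds and at most $M=2^\ell RS_0$ measurements.

By Gram–Schmidt, we may assume that the measurement vectors $v_1,v_2,\dots$ are orthonormal. The vectors of a round still depend only on the answers of earlier rounds. By rotational invariance, given the instances and the earlier answers, the $i$-th answer has law $\mathcal N(\langle v_i,\bar u\rangle,\nu^2)$.

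The parties simulate each round in one pass. For each $v_i$ in the round, party $w$ posts
$$\sum_{z\text{ owned by }w}v_i[z]\,\bar u[z],$$
rounded to a multiple of $\delta=\nu/(n2^nM)$. This number has magnitude at most $\sqrt{|Z|}$, so it takes $O(n^2)$ bits. The simulated answer is the sum of the posted numbers plus a fresh $\mathcal N(0,\nu^2)$ variable from the public randomness.

Given the same history, the real and simulated answers are Gaussians of variance $\nu^2$ whose means differ by at most $2^n\delta$. Their total variation distance is at most $2^n\delta/\nu=1/(nM)$. So, for every choice of instances, the two complete answer sequences are within total variation distance $1/n$.

The bound (7) therefore also holds for guesses computed from the real answers. Together with (8) and $\Pr[\mathcal E]=1-o(1)$, it gives $\mathbb E[\operatorname{gap}\mid\mathcal E]\ge1-o(1)$.

Finally, for $R=1$, deciding whether the value is near $0$ or near $1$ amounts to guessing $\beta_1$. The last assertion follows from (7) and the same simulations. $\square$

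We can now state the main result.

**Theorem 5.2.** Let $\eta\in(0,1)$ and $c=1/(400\lceil24/\eta\rceil^4)$. For all sufficiently large $d$ there is a binary game form with at most $d$ sequences per player, at most $d^2$ nodes and depth at most $16\log d$, with the following properties.

1. There is a distribution of payoffs in $[0,1]$ under which every $(d^c,d^{2-\eta})$-measurement algorithm has expected duality gap at least $0.99$.
2. There are an order of the leaves and a distribution of payoffs in $\{0,1\}$ under which the same holds for every $(d^c,d^{2-\eta})$-streaming algorithm.

In both cases the value is always at most $0.01$ or at least $0.99$, and no such algorithm decides which with probability $0.51$.

*Proof.* Set $k=\lceil24/\eta\rceil\ge25$, and choose the largest $\ell$ with $d_0\le d$. By (6), $d_0=\Omega(d)$. Since $24/(k+10)<\eta$ and $260(k+10)<400k$, for large $d$ we have $S_0\ge d^{2-\eta}$ and $2^\ell-1\ge d^c$. Apply Theorem 4.2, and Theorem 5.1 with $R=1$. $\square$

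## 6. Further Consequences

### 6.1. Regret in Self-Play

**Corollary 6.1.** There is an absolute constant $c>0$ such that, for all large $d$, some distribution over zero-sum EFGs with at most $d$ sequences per player, two actions per decision point and depth $O(\log d)$ has the following property. All learning dynamics with gradient feedback satisfy
$$\mathbb E\big[\mathrm{Reg}_1^T+\mathrm{Reg}_2^T\big]\ge0.99\,T\qquad\text{for every }T\le d^c.$$

*Proof.* Running the dynamics and returning the average strategies is a $(T,2d)$-measurement algorithm. Apply Theorem 5.2 with $\eta=1/2$, and then (2). $\square$

For any constant $\theta>0$, a self-play regret bound of the form $f(d)\,T^{1-\theta}$ must therefore have $f(d)=d^{\Omega(1)}$. So the polynomial dependence on size in the KOMWU guarantee cannot be made subpolynomial by any algorithm. Likewise, the recent horizon-independent regret bounds for NFGs (Liu et al., 2026; Abbadi et al., 2026) cannot extend to EFGs with polylogarithmic dependence on the size of the tree.

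### 6.2. Batched Learning from Episodes

Suppose a learner plays a batch of episodes with strategies fixed at the start of the batch, observes the leaves reached and their payoffs, and then updates.

**Corollary 6.2.** In the setting of Theorem 5.2(1), a learner that plays at most $d^c$ batches of at most $d^{2-\eta}$ episodes each has expected gap at least $0.99$.

*Proof.* A measurement algorithm knows the game form, so it can sample the leaves of a batch itself. It then obtains their payoffs in one round, using one coordinate measurement per episode. $\square$

With updates after every episode, $\tilde O(d)$ episodes suffice for constant accuracy in games with logarithmic horizon and boundedly many actions (Bai et al., 2022). Thus even an almost quadratic increase in data cannot reduce the number of updates to $d^{o(1)}$.

### 6.3. The Trade-off Between Measurements and Rounds

With $N^{1-\eta}$ measurements per round, any game with $N$ nodes can be read in $O(N^\eta)$ rounds. This is optimal up to a universal constant in the exponent, even when each round can compute polynomially many gradients.

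**Theorem 6.3.** There is an absolute constant $c_0>0$ with the following property. For every $\eta\in(0,1/4]$ and all large $N$, there are a game form with at most $N$ nodes and $O(N^{1-2\eta})$ sequences per player, and a distribution of payoffs, under which every $(N^{c_0\eta},N^{1-\eta})$-measurement algorithm has expected gap at least $0.99$. The same holds for streaming algorithms, with a suitable order of the leaves.

*Proof.* Take $k=38$, so that $S_0=d_0^{3/2}$. Choose the largest $\ell$ with $d_0\le N^{2\eta}/16$, and let $R=\lfloor N/(2d_0^2)\rfloor$. Then $d_0=\Omega(N^{2\eta})$ and $R\ge N/(4d_0^2)$.

The form $G_R$ has at most $Rd_0^2+1\le N$ nodes and at most $Rd_0=O(N^{1-2\eta})$ sequences per player. Moreover,
$$RS_0\ge\frac{N}{4\sqrt{d_0}}\ge N^{1-\eta},\qquad 2^\ell-1=N^{\Omega(\eta)}.$$
Finally, $n=\Theta(\eta\log N)$, so $R\le2^{n^2}$ for large $N$. Theorem 5.1 applies. $\square$

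## 7. Conclusions

Kernelization gives EFGs the same dependence on the horizon as NFGs. We have shown that no method gives them the same dependence on size. Polynomially many rounds are necessary for two players, zero-sum payoffs and constant accuracy, even when a round reads nearly the whole game.

The result has three limits. Our exponents are very small, and we do not determine the optimal ones. The bounds concern rounds and passes, so they do not rule out fast algorithms that access single leaves adaptively. The streaming bound uses a worst-case order of the leaves. It also remains open whether a similar bound holds when all actions are public, as in poker, since our games rely on private actions.
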